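# Learning class functions on the unitary group: optimal relations between degree, inverse queries and phase estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace, the determinant and every other spectral quantity of a unitary are class functions on $\mathsf U(d)$. We determine, up to logarithmic factors, how far their query complexity can be from the polynomial lower bound in large dimension, and how much it can depend on access to the inverse.

Let $m$ be the least degree at which bounded combinations of characters separate the inputs that an estimator must tell apart. Then $m/2$ queries are necessary, and $\tilde O(m^2)$ queries suffice whenever $d\ge 10^3m^3$. The exponent $2$ is optimal.

We also show that, in every dimension, any $q$-query estimator of a class function that uses $U$, $U^*$, $\bar U$ and $U^{\mathsf T}$ can be replaced by phase estimation on random eigenvectors with $O(q^2\log^5q)$ controlled-$U$ queries in total. This exponent is optimal as well.

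## 1 Introduction

Learning an unknown unitary $U\in\mathsf U(d)$ takes $\Theta(d^2)$ queries [HKOT23], while one number $f(U)$ can often be learned at a cost independent of $d$. One would like to read this cost off the function.

Suruga [Sur25] did so when accuracy is measured by the Haar-averaged bias. In that setting the cost is a degree in the Peter–Weyl decomposition, and controlled-$U$ queries are as good as queries to $U^*$. For the standard Probably Approximately Correct (PAC) criterion, he gave an upper bound in terms of the trace norm of a coefficient matrix. This bound is tight in several examples, but it can involve $d$: the natural coefficient matrix of $\operatorname{Tr}(U^2)/d$ already has trace norm $d$.

For general functions, neither feature of the bias setting survives under the PAC criterion. Degree and query complexity can be exponentially far apart [AB23]. One inverse query can be worth $\Omega(\sqrt d)$ forward queries [FK18], and implementing it takes $\Omega(d^2)$ [CYZ25]. The first two of these examples, however, refer to a preferred basis. The quantities that motivate the subject, such as the trace, the determinant and the eigenvalues, do not. They are *class functions*: $f(VUV^*)=f(U)$ for all $V$.

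For class functions, She and Yuen [SY23] developed a polynomial method for lower bounds. Tang and Wright [TW25] showed that the inverse gives a quadratic speedup for the trace. This leaves two questions. How much can the polynomial method lose? Can time reversal give more than a quadratic speedup for some spectral quantity?

### 1.1 Our contributions

Let $f$ be a real class function, defined on $\mathsf U(d)$ or on any union of conjugacy classes. Complex functions are handled through their real and imaginary parts.

**Definition.** $Q_\varepsilon(f)$ is the least number of queries needed to output a number within $\varepsilon$ of $f(U)$, with probability at least $2/3$, for every $U$ in the domain. A query applies one of $I,U,U^*,\bar U,U^{\mathsf T}$, selected by a control register. $Q^\to_\varepsilon(f)$ is the same quantity when only controlled-$U$ is available.

Only queries are counted. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in their argument. They never hide a dependence on $d$, $\varepsilon$ or $f$.

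#### 1.1.1 First result

Let $\mathcal C_m$ be the set of class functions $p:\mathsf U(d)\to[-1,1]$ that are polynomials of degree at most $m$ in the entries of $U$ and $\bar U$. Equivalently, $p$ is a $[-1,1]$-valued combination of the characters $\chi_\lambda$ with $\sum_i|\lambda_i|\le m$.

**Definition.** $\mathsf{Sep}_\varepsilon(f)$ is the least $m$ such that, whenever $|f(U)-f(V)|>2\varepsilon$, some $p\in\mathcal C_m$ has $|p(U)-p(V)|\ge1/2$.

**Theorem 1.** *Let $f$ be a class function and $m=\mathsf{Sep}_\varepsilon(f)$.*

1. *$Q_\varepsilon(f)\ge m/2$.*
2. *If $d\ge10^3m^3$, then $Q_\varepsilon(f)=\tilde O(m^2)$.*

*The exponent $2$ is optimal: for every large $m$ and every $d\ge m$, some $p\in\mathcal C_m$ has $Q_{1/4}(p)=\tilde\Omega(m^2)$, although $\mathsf{Sep}_{1/4}(p)\le m$.*

**Remarks on Theorem 1.**

- Both bounds have the same $\varepsilon$, and no regularity of $f$ is assumed.
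- The queries of the algorithm do not depend on $f$. One run gives a classical description that predicts all members of $\mathcal C_m$ simultaneously.
- We do not know whether the condition on $d$ can be removed. Proposition 1 below gives a cubic bound for members of $\mathcal C_m$ in every dimension.

#### 1.1.2 Second result

**Theorem 2.** *For every $d$, every class function $f$ and every $q\ge\max\{2,Q_\varepsilon(f)\}$,*
$$Q^\to_\varepsilon(f)=O(q^2\log^5q).$$

The exponent is optimal by [TW25]. For $f=|\operatorname{Tr}U|/d$ they show $Q^\to_\varepsilon(f)=\Omega(\min\{d,\varepsilon^{-2}\})$, while $Q_\varepsilon(f)=O(1/\varepsilon)$. So their separation is the largest possible for any spectral quantity, up to logarithms. The same sampling procedure also gives the following.

**Proposition 1.** *For every $d$ and every $p\in\mathcal C_m$, $Q^\to_{1/4}(p)=\tilde O(m^3)$.*

The best exponent in Proposition 1 lies between $2$ and $3$, and we do not determine it.

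The closest earlier results concern permutation-invariant functions of strings. Following Aaronson and Ambainis [AA14], Chailloux [Cha19] used Zhandry's small-range distributions [Zha12] to simulate $q$ quantum queries by $O(q^3)$ classical ones. Huang, Li, Ye and Zheng [HLYZ26] improved this to $O(q^2)$. Tang, Wright and Zhandry [TWZ25] proved a related quadratic simulation for state-preparation oracles.

In those models a sample costs one query. Here one eigenvalue, to the relevant precision, costs $q$ queries. Combining those methods with phase estimation therefore gives $\tilde O(q^3)$ in Theorem 2 and $\tilde O(m^4)$ in Theorem 1. The optimal exponents require that the cost of precision not multiply the number of samples.

### 1.2 Proof techniques

**Lower bounds.** We write $\tilde\Theta(n)$ bits into small displacements of equally spaced eigenvalues. Amplitude amplification across scales reads any one bit with $\tilde O(n)$ queries, without knowing the eigenbasis. A bounded polynomial can then count planted relations among the bits, as in the separation of Ambainis and Belovs [AB23]. An algorithm needs $\Omega(n^2)$ queries to notice them.

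**Upper bounds.** We organize phase estimation as a descent through a ternary tree of arcs. Once every eigenvalue is confined to an arc of length about $3^{-\ell}$, a polynomial of degree $m$ behaves like one of degree about $m3^{-\ell}$.

For Theorem 1 we learn the eigenvalue distribution level by level, amplifying light arcs and damping heavy ones. For Theorem 2 we show that a $q$-query algorithm needs only about $(q3^{-\ell})^2$ eigenvalues from each arc of level $\ell$. There are $3^\ell$ arcs, and one more digit costs about $3^\ell$ queries per eigenvalue, so every level costs about $q^2$. The eigenvalues are removed by shortening the first row of each Young diagram that occurs in the algorithm. The result is again a $q$-query algorithm, so the step can be iterated.

### 1.3 Organization of the paper

Section 2 collects the tools. Sections 3 and 4 prove the lower and upper bounds, and Section 5 gives applications. Two auxiliary proofs are in the Appendix.

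## 2 Preliminaries

Eigenphases and their distances are taken modulo $2\pi$. For a function $p$ on $\mathsf U(d)$ we write $p(\theta)=p(\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_d}))$.

### 2.1 Prerequisites from representation theory

For a partition $\lambda$ of $n$, let $[\lambda]$ be the irreducible representation of $\mathfrak S_n$ and $d_\lambda$ its dimension. The *depth* of $\lambda$ is $n-\lambda_1$.

**Fact 1** (see [FH91]). The multiplicity of $[\alpha]$ in the restriction of $[\lambda]$ to $\mathfrak S_t$ is the number of ways to reach $\lambda$ from $\alpha$ by adding boxes one at a time. Inducing $[\alpha]$ from $\mathfrak S_{n-1}$ to $\mathfrak S_n$ gives each $[\alpha+\square]$ once. Finally, $d_\lambda$ is $n!$ divided by the product of the hook lengths of $\lambda$.

### 2.2 Polynomials

A trigonometric polynomial of degree $m$ is a sum $\sum_{\|\omega\|_1\le m}v_\omega e^{i\omega\cdot\theta}$ over integer vectors $\omega$, with coefficients in a Hilbert space. We use Bernstein's inequality: a finite exponential sum $g(s)$ with real frequencies in $[-\sigma,\sigma]$ satisfies $\sup_{\mathbb R}\|g'\|\le\sigma\sup_{\mathbb R}\|g\|$.

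**Lemma 1.** *Let $P$ be a trigonometric polynomial of degree $m$ with $\|P\|\le1$ everywhere, and let $\|y\|_\infty\le r$. Then $\|P(c+y)-P(c)\|\le mr$. If $k\ge6mr$, then $P(c+y)$ is within $2^{-k}$ of its Taylor polynomial of degree $k$ in $y$.*

*Proof.* The function $s\mapsto P(c+sy)$ has frequencies in $[-mr,mr]$, so its $j$-th derivative is at most $(mr)^j$. The remainder is at most $(mr)^{k+1}/(k+1)!\le(e/6)^{k+1}$. ∎

The next lemma is Zhandry's small-range estimate [Zha12], in a form for several finite lists. The Appendix has a proof.

**Lemma 2.** *Let an array be divided into blocks, each of size at least $t$. Let $F$ be a sum of terms that each depend on at most $k$ positions. Suppose $|F|\le2$ whenever every position holds some entry of its own block. Consider two experiments, performed independently in each block.*

- *Permute the entries uniformly at random.*
- *Draw $t$ entries without replacement, and fill each position independently with a uniformly random one of them.*

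*The expectations of $F$ in the two experiments differ by at most $110k^3/t$.*

### 2.3 Algorithms and their complexity

A *diagonal algorithm* on a set $X$ of positions works in a finite-dimensional space whose basis vectors carry labels $(i,z)\in X\times\{0,\pm1\}$. The query $O_\theta$ multiplies a basis vector by $e^{iz\theta_i}$. The algorithm measures $V_qO_\theta\cdots V_1O_\theta\psi_0$, where $\psi_0$ and the unitaries $V_s$ are fixed. On diagonal inputs, every algorithm in the definition of $Q_\varepsilon$ has this form. Its states are trigonometric polynomials of degree at most $q$.

Below, a use of a circuit may be controlled or inverted. The *flagged part* of a state is its component on which a designated qubit is $1$.

**Fact 2.**

(a) [vA21] If a circuit prepares $\sum_{i\le n}\sqrt{p_i}|i\rangle|\psi_i\rangle$, then $O(\epsilon^{-1}\operatorname{polylog}(n/\epsilon\beta))$ uses suffice to estimate all $p_i$ within $\epsilon$, with failure probability $\beta$.

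(b) [GSLW19] Let $\Gamma>1$. If the flagged part of the state prepared by a circuit has norm at most $1/(2\Gamma)$, then $O(\Gamma\log(\Gamma/\epsilon))$ uses multiply it by a number within relative error $\epsilon$ of $\Gamma$.

**Lemma 3.** *Suppose a circuit gives a flagged outcome $i\le n$ with probability $b_i^2$, where $b_i\ge0$. Then $O(\sqrt n\,\xi^{-1}\operatorname{polylog}(n/\xi\beta))$ uses suffice to find $\hat b_i\ge0$ with $|\hat b_i-b_i|\le\xi$ for all $i$, with failure probability $\beta$.*

The proof is in the Appendix.

### 2.4 Phase estimation along a tree

Fix $L\ge20$ and take the ternary tree with levels $0,\dots,L$. Put
$$\eta_\ell=\pi\Big(\frac{1+1/L}{3}\Big)^\ell,\qquad r_\ell=9\cdot3^{-\ell}\ge\eta_\ell,\qquad k_\ell=L\,3^{L-\ell}.$$
Each node $J$ has a centre $c_J$. The root has centre $0$. The children of a level-$\ell$ node $J$ have centres $c_J$ and $c_J\pm2\eta_\ell/3$.

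A *descent step* from level $\ell$ estimates the phase of a register within $\eta_\ell/(6L)$ and moves to the child whose centre is nearest to the estimate. An eigenphase within $\eta_\ell$ of $c_J$ then ends within $\eta_\ell/3+\eta_\ell/(3L)=\eta_{\ell+1}$ of the new centre. Since also $\sum_{j=\ell}^{L-1}2\eta_j/3\le r_\ell$, we have:

> Every eigenphase that reaches a level-$\ell$ node $J$, and the centre of every leaf below $J$, is within $r_\ell$ of $c_J$.

With failure probability $2^{-CL}$, a step costs $O(L^23^\ell)$ controlled-$U$ queries. Its circuit is block diagonal in the eigenspaces of $U$, and it is within $2\cdot2^{-CL/2}$ in norm of a block diagonal unitary that never fails. All our algorithms use $2^{O(L)}$ steps. We take the constant $C$ large and analyse the ideal steps. This changes each output distribution by at most $3^{-3L}$.

Let $\mu(J)$ be the probability that a uniformly random eigenvector reaches $J$. The next lemma uses nested amplification in the manner of [HMW03, Amb12].

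**Lemma 4.** *Let $w\ge0$ be known weights on levels $0,\dots,\ell$. Suppose that $w(I)\le3w(J)$ whenever $I$ is a child of $J$, and that $\sum_Jw(J)^2\mu(J)\le L^{-2}$ on each of these levels. Then a circuit with $O(L^33^\ell)$ queries, depending only on $w$, prepares a state with flagged part*
$$\zeta_\ell\sum_{J\text{ of level }\ell}w(J)\Phi_J,\qquad \tfrac12\le\zeta_\ell\le1 .$$
*Here $\Phi_J$ is the component at $J$ after $\ell$ coherent descent steps on one half of a maximally entangled state, so that $\|\Phi_J\|^2=\mu(J)$.*

*Proof.* For level $0$, prepare the maximally entangled state and rotate a flag.

Given the circuit for level $j$, apply a descent step. On the flagged part, raise a new flag with amplitude $w(I)/(3w(J))$, or with amplitude $0$ if $w(J)=0$. The new flagged part is $\frac{\zeta_j}3\sum_Iw(I)\Phi_I$. Its norm is $\sin\varphi\le1/(3L)$.

One round of amplitude amplification uses this circuit three times and multiplies the flagged part by $3-4\sin^2\varphi$. Hence $(1-L^{-2})\zeta_j\le\zeta_{j+1}\le\zeta_j$. The costs satisfy $C_{j+1}=3C_j+O(L^23^j)$. ∎

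## 3 Lower bound

**Proposition 2.** $Q_\varepsilon(f)\ge\mathsf{Sep}_\varepsilon(f)/2$.

*Proof.* This is the polynomial method of [SY23, Sur25]. Suppose $|f(U)-f(V)|>2\varepsilon$. The probability that a $q$-query estimator outputs a number within $\varepsilon$ of $f(U)$ is a polynomial of degree at most $2q$ in its input. It is at least $2/3$ on the conjugates of $U$ and at most $1/3$ on those of $V$. Average it over conjugation and rescale it to $[-1,1]$. ∎

**Proposition 3.** *For large $m$ and $d\ge m$, some $p\in\mathcal C_m$ has $Q_{1/4}(p)=\tilde\Omega(m^2)$.*

*Proof.* Let $n$ be large and put
$$s=3\lceil\log_2n\rceil,\qquad k=2s+1,\qquad b=ks,\qquad M=nb.$$
Assume $d\ge M$. For $x\in\{\pm1\}^M$, let $U_x$ be diagonal with eigenphases $(2\pi j+x_j)/M$ for $1\le j\le M$. Each is repeated $\lfloor d/M\rfloor$ or $\lceil d/M\rceil$ times, in positions that do not depend on $x$. The $2M$ possible eigenphases are at mutual distance at least $2/M$.

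**Reading one bit.** Fix $j$ and take the least $L$ with $r_L<1/M$. Call a level-$\ell$ node *near* if its centre is within $r_\ell$ of one of $(2\pi j\pm1)/M$ and its parent, if any, is near. Give near nodes the weight $c3^{\ell/2}/L$ and other nodes the weight $0$.

The near nodes of level $\ell$ have total mass $O(r_\ell+1/M)=O(3^{-\ell})$, so Lemma 4 applies for a small constant $c$. The $j$-th eigenphase visits only near nodes. Hence the circuit for level $L$ raises its flag with probability $\Omega(L^{-2}3^L/M)=\Omega(L^{-2})$.

The centre of a flagged leaf is within $r_L$ of one of the two candidates and within $r_L$ of an actual eigenphase. These two phases must coincide, which reveals $x_j$. The procedure works equally on every conjugate of $U_x$. Repeat it $O(L^3)$ times, output the bit found or $0$, and average the expected output over conjugation. This gives
$$u_j\in\mathcal C_{\tilde O(n)},\qquad|u_j(U_x)-x_j|\le M^{-2}.$$

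**The polynomial.** View $x$ as $n$ symbols in $\{\pm1\}^b$. For each $k$-subset $S\subseteq[n]$ choose a target $v_S\in\{\pm1\}^b$. Say that $S$ is *satisfied* if the coordinatewise product of its symbols is $v_S$.

For independent uniform targets, the probability that some $x$ satisfies $2n$ sets is at most $2^{bn}(n^k2^{-b})^{2n}<1$. Fix targets for which this does not happen. Let $P(x)$ be the number of satisfied sets divided by $2n$. Its multilinear extension has degree at most $kb$ and maps $[-1,1]^M$ into $[0,1]$. So
$$p=1-\big(1-P(u_1,\dots,u_M)\big)^{20k}\in\mathcal C_{\tilde O(n)} .$$
We have $|P(u(U_x))-P(x)|\le1/M$. Thus $p(U_x)\le0.1$ if no set is satisfied, and $p(U_x)\ge0.9$ if at least $\lfloor n/2k\rfloor$ sets are satisfied.

Let $\mathcal D_a$ choose $a$ random disjoint $k$-sets and then a uniform $x$ that satisfies them. Under $\mathcal D_0$, some set is satisfied with probability at most $n^k2^{-b}=o(1)$. An estimator for $p$ therefore distinguishes $\mathcal D_0$ from $\mathcal D_{\lfloor n/2k\rfloor}$ with advantage $1/3-o(1)$.

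**Indistinguishability.** Put $T=\lfloor n/128\rfloor$ and suppose that an algorithm makes $q\le TM/6$ queries. To compare $\mathcal D_a$ with $\mathcal D_{a+1}$, fix the first $a$ sets and their symbols. At least $n/2$ symbols remain. They are either uniform, or uniform subject to satisfying a random set $S$.

As in the recording method [Zha19], expand the state $\psi_t(x)$ after $t$ queries in Walsh characters of the remaining bits. Let $\Pi$ project onto the characters that involve fewer than $s$ symbols of $S$. Put $\delta=\sum_{t\le q}\|(1-\Pi)\psi_t\|$, where norms are in $L^2$ of the uniform distribution.

By Lemma 1 with $r=1/M$, the part of $\psi_t$ of degree above $T$ has norm at most $2^{-T}$. A fixed character of degree at most $T$ involves at least $s$ symbols of $S$ with probability at most $2^k64^{-s}\le2n^{-12}$. Hence
$$\mathbf E_S\,\delta\le q(2n^{-6}+2^{-T}).$$

Let $\tilde\psi_t$ be the evolution with $\Pi$ inserted after every query. By induction, $\|\psi_t-\tilde\psi_t\|\le\sum_{t'\le t}\|(1-\Pi)\psi_{t'}\|$. It follows that each discarded vector has norm at most $\delta$.

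A query multiplies each basis vector by a function of one bit. So every character in $\tilde\psi_t$, or in a discarded vector, involves at most $s$ symbols of $S$. A product of two such characters misses a symbol of $S$, and therefore has the same mean in both cases. Consequently the norms of all these vectors, and the acceptance weight of $\tilde\psi_q$, are the same in both cases.

In either case $\psi_q$ is thus within $q\delta$ of $\tilde\psi_q$, and the two acceptance probabilities differ by at most $4q\delta$. Summing over $a$ gives advantage at most $4nq^2(2n^{-6}+2^{-T})=o(1)$.

Therefore $Q_{1/4}(p)>TM/6=\Omega(n^2)$. Take $n=m/\operatorname{polylog}m$. ∎

## 4 Upper bound

### 4.1 Learning all bounded class polynomials at once

Let $L\ge20$ be least with $3^L\ge10^3m$. Then $k_\ell\ge6mr_\ell$ and $mr_L\le0.009$.

For $p\in\mathcal C_m$ and a distribution $\nu$ on leaves, let $F_p(\nu)$ be the expectation of $p(\theta)$ when $\theta_1,\dots,\theta_d$ are the centres of independent $\nu$-random leaves. Apply Lemma 2 with one block and $t=d$, and then Lemma 1. This gives
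$$|F_p(\mu)-p(U)|\le110m^3/d+0.009. \tag{1}$$

**Lemma 5.** *Suppose $\nu$ and $\nu'$ give the same mass to each level-$\ell$ node $J$. Suppose also that $\|\sqrt{\nu(\cdot|J)}-\sqrt{\nu'(\cdot|J)}\|_2\le h$ whenever that mass is positive. Then, for all $p\in\mathcal C_m$,*
$$|F_p(\nu)-F_p(\nu')|\le7k_\ell h+2^{1-k_\ell}.$$

*Proof.* Condition on the level-$\ell$ nodes of the $d$ samples. Replace $p$ by its Taylor polynomial $R$ of degree $k_\ell$ about their centres. This costs $2^{-k_\ell}$ on each side, and $|R|\le2$ for all choices of leaves below these nodes.

For each $J$, let $a_J(s)$ be a great circle with $a_J(0)=\sqrt{\nu(\cdot|J)}$ and $a_J(1)=\sqrt{\nu'(\cdot|J)}$, of angular speed at most $\pi h/2$. For every real $s$, the squared entries of $a_J(s)$ form a distribution. They have frequencies at most $\pi h$ in $s$.

Each monomial of $R$ involves at most $k_\ell$ independent samples. The expectation of $R$ is therefore an exponential sum in $s$ that is bounded by $2$ and has frequencies at most $\pi k_\ell h$. Bernstein's inequality finishes the proof. ∎

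Put $\tau_\ell=3^{-\ell/2}/L$ and $\xi_\ell=10^{-4}\,3^{\ell/2-L}/L^4$.

**Algorithm 1.** Set $w(\text{root})=1/L$. For $\ell=0,\dots,L-1$ do the following, where $I$ ranges over the children of the level-$\ell$ nodes $J$.

1. Follow the circuit of Lemma 4 by one descent step. The flagged outcome $I$ then has amplitude $b(I)=\zeta_\ell w(J)\sqrt{\mu(I)}$.
2. Use Lemma 3 to find all $\hat b(I)$ within $\xi_\ell$, with failure probability $1/(10L)$.
3. For each $J$, set $\hat\mu(I|J)$ proportional to $\hat b(I)^2$. If all three values vanish, choose it arbitrarily.
4. Set $w(I)=3w(J)\min\{1,\tau_{\ell+1}/(12\hat b(I))\}$.

Output the distribution $\hat\mu$ on leaves defined by these conditional probabilities.

**Proposition 4.** *Algorithm 1 uses $\tilde O(m^2)$ queries. If $d\ge10^3m^3$, then with probability at least $0.8$,*
$$|F_p(\hat\mu)-p(U)|\le0.2\quad\text{for all }p\in\mathcal C_m .$$

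*Proof.* Round $\ell$ uses a circuit of cost $O(L^33^\ell)$. The number of uses is $3^{(\ell+1)/2}\xi_\ell^{-1}\operatorname{poly}(L)=\tilde O(m)$. The total cost is $\tilde O(m^2)$. From now on assume that all estimates succeed.

**The weights.** Put $a(I)=w(I)\sqrt{\mu(I)}$. Call a node *capped* if it is the root or if the minimum in step 4 is less than $1$. We claim that on level $\ell$,
$$a(I)\le\tau_\ell\ \text{ for all }I,\qquad a(I)\ge\tau_\ell/8\ \text{ for capped }I. \tag{2}$$
The first inequality gives $\sum_Ia(I)^2\le L^{-2}$, so it justifies the next use of Lemma 4.

The claim holds at the root. For the inductive step write $\tau=\tau_{\ell+1}$ and note that $\xi_\ell\le\tau/24$. We have
$$a(I)=\frac{3b(I)}{\zeta_\ell}\min\Big\{1,\frac{\tau}{12\hat b(I)}\Big\}\le6\Big(\frac\tau{12}+\xi_\ell\Big)\le\tau .$$
If $I$ is capped, then $\hat b(I)>\tau/12$, so $b(I)\ge\hat b(I)/2$ and $a(I)\ge\tau/8$. This proves (2).

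**The error at one node.** Let $K$ have level $j<L$ and positive mass. The vector $(b(I))_I$ over its children has norm at least $a(K)/2$, and it is estimated within $\sqrt3\,\xi_j$. After normalization,
$$h_K:=\big\|\sqrt{\hat\mu(\cdot|K)}-\sqrt{\mu(\cdot|K)}\big\|_2\le7\xi_j/a(K),$$
where the distributions are on the three children.

Let $J$ be the last capped node on the path from the root to $K$, possibly $K$ itself, and let $\ell$ be its level. Then $w(K)=3^{j-\ell}w(J)$, so $a(K)^2=9^{j-\ell}a(J)^2\mu(K|J)$. There are at most $3^{j-\ell}$ such nodes $K$ for a given $J$. By (2), summing over them gives
$$\sum_K\mu(K|J)h_K^2\le3^{j-\ell}\cdot\frac{56^2\xi_j^2}{9^{j-\ell}\tau_\ell^2}=\Big(\frac{0.0056}{L^2k_\ell}\Big)^2. \tag{3}$$

**Adding the errors.** Change $\mu$ into $\hat\mu$ by replacing the conditional probabilities at levels $j=L-1,\dots,0$, in this order. While level $j$ is being changed, all masses on levels up to $j$ are still the true ones.

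Within level $j$, change together all nodes whose last capped node has the same level $\ell$. For this step, the squared distance in Lemma 5 below $J$ is exactly the left side of (3). So the step changes every $F_p$ by at most $0.04/L^2+2^{1-L}$.

There are at most $L^2$ steps, and hence $|F_p(\hat\mu)-F_p(\mu)|\le0.05$. Combine this with (1). ∎

*Proof of Theorem 1.* Run Algorithm 1. Let $\mathcal S$ be the set of $V$ in the domain of $f$ with $|F_p(\hat\mu)-p(V)|\le0.2$ for all $p\in\mathcal C_m$. With probability at least $0.8$ it contains $U$.

No $p\in\mathcal C_m$ differs by $1/2$ on two members of $\mathcal S$. So $f(\mathcal S)$ lies in an interval of length $2\varepsilon$, and we output its midpoint. The remaining assertions are Propositions 2 and 3. ∎

### 4.2 Removing the inverse

For one block of unrestricted symbols, the conclusion of the next lemma corresponds to the quadratic simulation of [HLYZ26]. We need an error that is proportional to the radius of the blocks and independent of their number.

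**Lemma 6.** *Let $X$ be divided into blocks $B$ with centres $c_B$. Let $k\ge\max\{1,6qr\}$ and $t\ge4k$ be integers, and let $X'$ consist of the first $\min\{|B|,t\}$ positions of each block.*

*For every $q$-query diagonal algorithm $\mathcal A$ on $X$ there is a $q$-query diagonal algorithm $\mathcal A'$ on $X'$ with the following property. Suppose $|\theta_i-c_B|\le r$ for all $B$ and $i\in B$, and permute $\theta$ uniformly at random within each block. Then the output distributions of $\mathcal A(\theta)$ and $\mathcal A'(\theta|_{X'})$ are within total variation distance*
$$4qr/\sqrt t+3q2^{-k}.$$

*Proof.* Known phases can be absorbed into the fixed unitaries, so assume $c_B=0$. Call a block *large* if $|B|>t$, and condition on the order within the other blocks.

**Step 1: symmetry.** Let $G$ be the product of the symmetric groups of the large blocks. Add a register $\ell^2(G)$ in uniform superposition. If $e$ has label $(i,z)$, give $|g\rangle\otimes e$ the label $(g(i),z)$. This runs $\mathcal A$ on the randomly permuted input.

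The group $G$ acts on the new space $\mathcal H$ by left multiplication. It fixes the initial state, and it commutes with the fixed unitaries and with the measurement. Moreover $g^{-1}O_\theta g=O_{\theta\circ g}$.

Define the depth of an irreducible representation of $G$ as the largest depth of its factors. Let $\mathcal H_{\le k}$ be the sum of the isotypic components of depth at most $k$.

Every state $\psi(\theta)$ of the algorithm is equivariant in $\theta$. So a Taylor coefficient of degree at most $k$ is fixed by all permutations that fix its variables. By Fact 1 it lies in $\mathcal H_{\le k}$. By Lemma 1, every state is within $2^{-k}$ of $\mathcal H_{\le k}$.

**Step 2: the fixed operations.** For a partition $\lambda$ of $n>t$ of depth at most $k+1$, let $\lambda'$ be the partition of $t$ obtained by shortening the first row. By Fact 1, $[\lambda']$ occurs once in $[\lambda]$. Let $E_\lambda:[\lambda]\to[\lambda']$ be the corresponding $\mathfrak S_t$-equivariant coisometry, which is unique up to a phase. Extend this notation to $G$ by tensor products. Write
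$$\mathcal H_{\le k+1}=\bigoplus_\lambda[\lambda]\otimes\mathcal M_\lambda,\qquad\mathcal H'=\bigoplus_\lambda[\lambda']\otimes\mathcal M_\lambda .$$

Define $\iota:\mathcal H\to L^2(G;\mathcal H')$, with the uniform probability measure on $G$, by
$$(\iota v)(g)=\sqrt{d_\lambda/d_{\lambda'}}\,(E_\lambda\otimes I)\,g^{-1}v\qquad(v\in[\lambda]\otimes\mathcal M_\lambda),$$
and by zero on the orthogonal complement of $\mathcal H_{\le k+1}$. By Schur's lemma, $\iota$ is isometric on $\mathcal H_{\le k+1}$.

An operator $V$ that commutes with $G$ acts only on the spaces $\mathcal M_\lambda$. It therefore defines an operator $V'$ on $\mathcal H'$ with $\iota V=V'\iota$. This gives the unitaries and the measurement of $\mathcal A'$. The image of the initial state is a constant function on $G$, and its value is the initial state of $\mathcal A'$.

**Step 3: the query.** Fix a large block, identified with $\{1,\dots,n\}$, and a sign $z$. The span of the basis vectors with these labels is induced from the stabilizer of $1$. It splits orthogonally into pieces $\mathcal K\otimes\pi$. Here $\pi$ is irreducible for the other factors of $G$, and
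$$\mathcal K=\bigoplus_{i=1}^n\mathcal K_i=\operatorname{Ind}_{\mathfrak S_{n-1}}^{\mathfrak S_n}[\alpha].$$
The query multiplies $\mathcal K_i$ by $e^{iz\theta_i}$.

Call the piece *good* if $\alpha$ and $\pi$ have depth at most $k$. On a good piece, $\iota$ is a tensor product and its factor on $\pi$ is an isometry. So we omit $\pi$.

Shorten the first row of $\alpha$ to get a partition $\alpha'$ of $t-1$. Let $\mathcal K'_1\subseteq\mathcal K_1$ be the unique copy of $[\alpha']$ for the permutations of $\{2,\dots,t\}$. Its translates under $\mathfrak S_t$ span
$$\mathcal K'=\bigoplus_{i=1}^t\mathcal K_i'\cong\operatorname{Ind}_{\mathfrak S_{t-1}}^{\mathfrak S_t}[\alpha'],\qquad\mathcal K'_i\subseteq\mathcal K_i .$$
Give $\mathcal K'_i$ the label $(i,z)$. Let $P$ be the projection onto $\mathcal K'$, and define
$$(\jmath v)(g)=\kappa\,Pg^{-1}v,\qquad\kappa^2=\frac{n\,d_\alpha}{t\,d_{\alpha'}} .$$

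The average of $gPg^{-1}$ preserves each $\mathcal K_i$ and commutes with $\mathfrak S_n$. By Schur's lemma and a trace count, it equals $\kappa^{-2}I$. So $\jmath$ is an isometry.

Let $O'$ act at the point $g$ as the query with phases $\theta_{g(1)},\dots,\theta_{g(t)}$. Since $P$ preserves each $\mathcal K_i$,
$$\jmath\,O_\theta=O'\jmath . \tag{4}$$

Because $t\ge2k+2$, the map $\lambda\mapsto\lambda'$ is a bijection from the diagrams $\alpha+\square$ to the diagrams $\alpha'+\square$. Let $\Pi_\lambda$ project onto $[\lambda]\subseteq\mathcal K$, and let $P_\lambda$ project onto $[\lambda']\subseteq\mathcal K'$. The restriction of $P_\lambda$ to $[\lambda]$ is a multiple of $E_\lambda$.

Identify $\mathcal K'$ with the summand of $\mathcal H'$ that corresponds to $\mathcal K$, choosing phases so that these multiples are nonnegative. This defines the labels of $\mathcal A'$ on that summand.

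**Step 4: comparing $\iota$ and $\jmath$.** The operator $\iota^*\jmath$ commutes with $\mathfrak S_n$, and $\mathcal K$ is multiplicity free. On $[\lambda]$ it is therefore a scalar $\gamma_\lambda\ge0$. If $P_\lambda=cE_\lambda$ on $[\lambda]$, then $\gamma_\lambda=\kappa c\sqrt{d_{\lambda'}/d_\lambda}$. That is,
$$\gamma_\lambda^2=\kappa^2\operatorname{Tr}(P_\lambda\Pi_\lambda)/d_\lambda .$$

Suppose the box added to $\alpha$ lies in the first row. Then no diagram $\alpha'+\square$ other than $\lambda'$ is contained in $\lambda$. Hence $\operatorname{Tr}(P_\lambda\Pi_\lambda)=\operatorname{Tr}(P\Pi_\lambda)=d_\lambda/\kappa^2$, and $\gamma_\lambda=1$.

Suppose instead that the box lies in a lower row. Then $\lambda'$ is contained in no diagram $\alpha+\square$ other than $\lambda$. Hence $\operatorname{Tr}(P_\lambda\Pi_\lambda)=d_{\lambda'}$, and the hook formula gives
$$\gamma_\lambda^2=\frac{n\,d_\alpha}{d_\lambda}\cdot\frac{d_{\lambda'}}{t\,d_{\alpha'}}=\frac{h+1}{h}\cdot\frac{h'}{h'+1}.$$
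Here $h$ and $h'$ are the hook lengths, in $\alpha$ and $\alpha'$, of the first-row cell above the new box. All other hook lengths cancel. Since $h'+1\ge t-2k\ge t/2$, we get $\gamma_\lambda\ge1-2/t$.

It follows that $\|\iota-\jmath\|^2=\max_\lambda(2-2\gamma_\lambda)\le4/t$ on $\mathcal K$. By (4), on a good piece,
$$\|\iota O_\theta-O'\iota\|=\|(\iota-\jmath)(O_\theta-I)-(O'-I)(\iota-\jmath)\|\le4r/\sqrt t. \tag{5}$$

**Step 5: conclusion.** A label $(i,z)$ outside the large blocks spans a $G$-invariant subspace. Give its counterpart in $\mathcal H'$ the same label. There the query is intertwined exactly. Give the rest of $\mathcal H'$ labels with $z=0$.

Distinct pieces are mapped into orthogonal subspaces, and the pieces treated so far cover $\mathcal H_{\le k}$. Hence (5) holds on all of $\mathcal H_{\le k}$.

By Step 1, each query adds at most $4r/\sqrt t+2^{1-k}$ to the distance between $\iota\psi$ and the state of $\mathcal A'$. Finally, the outcome weights of $\iota\psi$ and $\psi$ differ by at most $4^{-k}$ in total. ∎

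We now describe the sampler. Its only queries are phase estimations. Antisymmetric states were used to sample distinct eigenvectors in [HB01].

**Algorithm 2** (with quotas $t_0,\dots,t_{L-1}$). Prepare $\min\{d,t_0\}$ registers in the maximally mixed state on the antisymmetric subspace, and place them at the root. For $\ell=0,\dots,L-1$, keep the first $t_\ell$ registers at each level-$\ell$ node and discard the others. Apply a descent step to each kept register and measure the child it reaches.

The cost of Algorithm 2 is
$$O\Big(L^2\sum_{\ell<L}9^\ell t_\ell\Big). \tag{6}$$

In an eigenbasis of $U$, the diagonal of the initial state is uniform on tuples of distinct indices. All steps are block diagonal in this basis. We may therefore imagine that the $d$ eigenvectors start at the root in uniformly random order, each with an independent path chosen in advance.

Condition on these paths, on the transcript up to level $\ell$, and on the set of eigenvectors present at each level-$\ell$ node. Exchanging two eigenvectors at the same node preserves all this information. So we have the following property.

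> $(\ast)$ Under this conditioning, the eigenvectors at each level-$\ell$ node are in uniformly random order, independently for different nodes.

*Proof of Theorem 2.* Take the median of a constant number of runs. This gives an estimator $\mathcal A_0$ with failure probability at most $0.1$, and we again call its number of queries $q$. Since $f$ is a class function, $\mathcal A_0$ estimates $f(U)$ when it is run on the diagonal matrix of eigenvalues of $U$, in any order.

Let $L\ge20$ be least with $3^L\ge10^3q$. Run Algorithm 2 with $t_\ell=k_\ell^2$. By (6), it costs $O(L^59^L)=O(q^2\log^5q)$.

Suppose $\mathcal A_\ell$ is a $q$-query diagonal algorithm on the positions present at level $\ell$, determined by the transcript. Apply Lemma 6 with the nodes as blocks and with parameters $r_\ell,k_\ell,t_\ell$. This gives a $q$-query algorithm $\mathcal A_{\ell+1}$ on the kept positions, again determined by the transcript. By $(\ast)$, the output distributions of the two algorithms on the true eigenphases differ by at most
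$$4qr_\ell/k_\ell+3q2^{-k_\ell}\le0.036/L+(3/8)^L .$$

After the last level, the eigenphase at every remaining position is within $r_L$ of a known leaf centre. Simulate $\mathcal A_L$ classically on these centres. By Lemma 1 this adds an error of at most $qr_L\le0.009$. The total error is below $0.05$, so the output is correct with probability at least $0.85$. ∎

*Proof of Proposition 1.* Choose $L$ as in Section 4.1 and use the quotas $t_\ell=10^4Lk_\ell^3$. By (6), the cost is $\tilde O(m^3)$.

Start from $p_0=p$. Obtain $p_{\ell+1}$ from $p_\ell$ as follows. At each node that exceeds its quota, replace every variable independently by a uniformly random kept variable of that node, and average over these choices. The result is still a trigonometric polynomial of degree at most $m$, bounded by $1$.

By $(\ast)$, Lemma 1 and Lemma 2, this changes the expectation by at most $110k_\ell^3/t_\ell+2^{1-k_\ell}$. Hence the value of $p_L$ at the leaf centres lies in $[-1,1]$ and has mean within $0.03$ of $p(U)$. Average a constant number of runs. ∎

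## 5 Applications

### 5.1 Unitarily invariant properties

Consider a promise problem whose yes and no instances are closed under conjugation. Let $m$ be the least degree of a polynomial $p:\mathsf U(d)\to[0,1]$ that is at least $2/3$ on yes instances and at most $1/3$ on no instances. This is the quantity bounded by the method of [SY23].

**Corollary 1.** *The query complexity of the problem is at least $m/2$. It is $\tilde O(m^2)$ if $d\ge10^3m^3$. In every dimension it is $\tilde O(m^3)$, even with controlled-$U$ alone.*

*Proof.* Average $2p-1$ over conjugation and estimate it within $1/4$, using Theorem 1 or Proposition 1. The lower bound follows as in Proposition 2. ∎

Theorem 2 also transfers lower bounds between models. If a class function needs $T$ controlled-$U$ queries, then it needs $\tilde\Omega(\sqrt T)$ queries even with the inverse, the conjugate and the transpose.

### 5.2 Spectral quantities of a given state

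Many tasks concern the spectral measure $\nu$ of $U$ in a given state $\psi$. Return amplitudes and energy estimation with a guiding state are examples.

**Corollary 2.** *Let $f$ depend only on $\nu$. Suppose that, in every dimension, $f$ can be estimated within $\varepsilon$ with $q\ge2$ queries to $U$, to an arbitrary unitary preparing $\psi$, and to their inverses. Then $\tilde O(q^2)$ controlled-$U$ queries and $\tilde O(q^2)$ copies of $\psi$ suffice.*

*Proof.* Fix a very large $d'$. Let $D\in\mathsf U(d')$ be diagonal, with the $j$-th atom of $\nu$ repeated $n_j\ge1$ times, where $|n_j/d'-\nu_j|\le d/d'$.

The vector with entries $\sqrt{\nu_j/n_j}$ has spectral measure $\nu$. As $d'\to\infty$, its distance from the uniform vector tends to zero, uniformly in $\nu$. Run the given algorithm with a fixed unitary that prepares the uniform vector. This is a diagonal algorithm, and it succeeds on every ordering of $D$ up to an $o(1)$ loss.

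Apply the proof of Theorem 2 to it, with copies of $\psi$ as the registers of Algorithm 2. They supply independent samples from $\nu$, which are $o(1)$-close to samples from $D$ without replacement. ∎

## Appendix

*Proof of Lemma 2.* Run the second experiment with $s\le t$ drawn entries per block. Consider $a$ positions of one block, and partition them according to which draw they use. A given partition with $b$ parts has probability
$$s(s-1)\cdots(s-b+1)/s^a.$$
This is a polynomial in $1/s$ of degree at most $a$. Its value at $0$ is $1$ if $b=a$, and $0$ otherwise. Given the partition, the parts receive uniformly random distinct entries, whatever $s$ is.

So the expectation of $F$ is $h(1/s)$ for a polynomial $h$ of degree at most $k$, and $h(0)$ is the expectation in the first experiment.

If $t<8k^3$ the lemma is trivial. Otherwise put $g(u)=(h(u)-h(0))/u$, so that $|g(1/s)|\le4s$ for $1\le s\le t$. Interpolate $g$ at the points $1/s_j$, where $s_j=\lfloor8k^3/j^2\rfloor$ for $1\le j\le k$. Since $1/t\le1/s_i$ for all $i$,
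$$|g(1/t)|\le\sum_j4s_j\prod_{i\ne j}\frac{s_j}{|s_i-s_j|}.$$
Without the rounding, the product would be
$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2e^{-j^2/2k}.$$
Rounding lowers each denominator by a relative amount of at most $i^2j^2/(8k^3|i^2-j^2|)\le j^2/(8k^2)$. In particular the points are distinct, and the product grows by a factor of at most $e^{j^2/4k}$.

Hence $|g(1/t)|\le64k^3\sum_jj^{-2}\le110k^3$. ∎

*Proof of Lemma 3.* Work in stages $u=1,\frac12,\frac14,\dots$ while $u>\xi$. Maintain a set of active indices, all of which have $b_i\le u$. Initially every index is active.

At stage $u$, flag only the active outcomes. The flagged part has norm at most $u\sqrt n$. Put $\Gamma=\max\{1,1/(2u\sqrt n)\}$. If $\Gamma>1$, amplify by $\Gamma$ with relative error $\xi/100$, using Fact 2(b). Then estimate the outcome probabilities within $\Gamma^2u\xi/16$, using Fact 2(a).

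This gives $e_i$ with $|e_i-b_i^2|\le u\xi/8$ for all active $i$. Up to logarithmic factors, the cost is $1/(\Gamma u\xi)\le2\sqrt n/\xi$.

If $e_i\ge u^2/8$, output $\hat b_i=\sqrt{e_i}$ and deactivate $i$. The error is at most $|e_i-b_i^2|/\sqrt{e_i}\le\xi$. Otherwise $b_i^2\le u^2/4$, so $i$ may stay active in the next stage.

After the last stage, output $0$ for the remaining indices. A union bound over the $O(\log(1/\xi))$ stages completes the proof. ∎
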